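\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reptitle}{}
\newtheorem*{repinner}{\reptitle}
\newenvironment{reptheorem}[1]{\renewcommand{\reptitle}{Theorem \ref{#1}}\begin{repinner}}{\end{repinner}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ury}{\mathbb{U}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\op}{\omega^{\oplus}}

\begin{document}

\title{Universal Mappings Beyond Lipschitz Regularity}
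\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every Polish space $B$, some 1-Lipschitz map from a Polish space to $B$ contains an isometric copy of every such map. We determine how far this extends to H\"older maps and to other moduli of continuity, assumed continuous, strictly increasing and unbounded. If $0<\alpha<1$ and $B$ is a nonzero separable Banach space, an $\alpha$-H\"older map with constant $C$ can contain all $\alpha$-H\"older maps with constant $1$ if and only if $C>2^{1-\alpha}$. For maps with bounded image, we characterize the possible moduli of a universal map over any Polish target in terms of trees in the target. We obtain a closed formula for concave moduli and stable Banach targets; over $\ell_p$, $1\le p<\infty$, the optimal H\"older constant is $2^{1-\max\{\alpha,1/p\}}$. In contrast, if the image of each map may be moved by an isometric embedding, every concave modulus admits a universal map with no loss. We also use augmented distance matrices to characterize the families of continuous maps that fit in a single continuous map.
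\end{abstract}

\medskip
{\em 2020 Mathematics Subject Classification:} 51F30, 54E40, 46B20, 03E15.

\section{Introduction}\label{sec:intro}

A signal on a geometric domain can be modeled as a map $f\colon X\to B$ from a metric space to a space of attributes. Anbouhi, Mio and Okutan \cite{amo,amo2} call such maps {\em fields} and develop a metric geometry of 1-Lipschitz fields between Polish spaces. At its base lies a universal object, also constructed by Doucha \cite{doucha,doucha2}. For each Polish space $B$, there is a 1-Lipschitz field $\pi\colon U\to B$ that {\em contains} every 1-Lipschitz field $f\colon X\to B$; that is, $f=\pi\circ\imath$ for some isometric embedding $\imath\colon X\to U$. Signals on unrelated domains thus become restrictions of one function, which can even be chosen to be homogeneous.

Many signals, Brownian paths on an interval among them, are H\"older but not Lipschitz. An $\alpha$-H\"older field becomes Lipschitz if $d_X$ is replaced with $d_X^\alpha$, but this does not produce a universal H\"older field: recovering $d_X$ requires raising the ambient metric to the power $1/\alpha$, which destroys the triangle inequality. This paper asks how far the Lipschitz hypothesis can be relaxed. Our aims are: (i) to bound from below the modulus of continuity of a field that contains all fields of a given modulus; (ii) to construct fields that meet these bounds; (iii) to decide what happens when the target is allowed to vary or no modulus is prescribed.

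\subsection{Main Results}

In this paper, a {\em field over $B$} is any continuous map $f\colon X\to B$ between Polish spaces, and it is {\em bounded} if its image is bounded. A {\em modulus} is an increasing homeomorphism $\omega$ of $[0,\infty)$, and $f$ is an {\em $\omega$-field} if $d(f(x),f(y))\le\omega(d(x,y))$ for all $x,y\in X$. Fields with modulus $Ct^\alpha$ are called {\em $(C,\alpha)$-H\"older}. Throughout, $0<\alpha<1$, and Banach spaces are real and separable. To each modulus we associate the modulus
\[
\op(t):=\max_{0\le s\le t}\big(\omega(s)+\omega(t-s)\big),
\]
which equals $2\omega(t/2)$ if $\omega$ is concave.

\medskip\noindent
{\bf Fixed Targets.} A fixed target forces a definite, but bounded, loss of regularity.

\begin{reptheorem}{thm:all}
For any Polish space $B$, modulus $\omega$ and $\lambda>1$, some $\lambda\op$-field contains all $\omega$-fields over $B$. Over a nonzero Banach space, some $(C,\alpha)$-H\"older field contains all $(1,\alpha)$-H\"older fields if and only if $C>2^{1-\alpha}$.
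\end{reptheorem}

The lower bound here comes from behavior at infinity. For bounded fields, the obstruction is the separability of $U$, and its size depends on the geometry of the target. Definition \ref{def:tree} introduces a function $\omega_B\le\op$ that measures how widely a binary tree in $B$ can split when each of its branches is constrained by $\omega$. It accounts for the entire loss.

\begin{reptheorem}{thm:least}
Let $B$ be a Polish space and $\omega,\Omega$ be moduli. Some $\Omega$-field contains all bounded $\omega$-fields over $B$ if and only if $\Omega(t)\ge\omega_B(t)$ for all $t>0$.
\end{reptheorem}

It follows that the class of $\omega$-fields has a universal member over every Polish target exactly when $\omega$ is superadditive. Among concave moduli, only the Lipschitz ones qualify.

\medskip\noindent
{\bf Banach Space Targets.} For a nonzero Banach space $E$, let
\begin{equation}\label{eq:theta}
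\theta(E):=\inf_{(w_n)}\ \sup_{n\ne m}\ \max\{\|w_n+w_m\|,\|w_n-w_m\|\}\in[1,2],
\end{equation}
the infimum being over all sequences of unit vectors. For spaces that are stable in the sense of Krivine and Maurey \cite{km}, this number determines the loss for all concave moduli at once.

\begin{reptheorem}{thm:stable}
If $E$ is a nonzero stable Banach space and $\omega$ is a concave modulus, then
\[
\omega_E(t)=\min\Big\{2\omega(t/2),\ \frac{2}{\theta(E)}\,\omega(t)\Big\}.
\]
\end{reptheorem}

Let $H_\alpha(E)$ be the least $C$ for which a $(C,\alpha)$-H\"older field contains all bounded $(1,\alpha)$-H\"older fields over $E$; the minimum exists by Theorem \ref{thm:least}. For $1\le p<\infty$, we obtain
\begin{equation}\label{eq:values}
\begin{aligned}
H_\alpha(\R^n)&=1, & H_\alpha(\ell_p)&=2^{1-\max\{\alpha,\,1/p\}},\\
H_\alpha(c_0)&=2^{1-\alpha},\qquad & H_\alpha(L_p[0,1])&=2^{1-\max\{\alpha,\,\min\{1/p,\,1-1/p\}\}}.
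\end{aligned}
\end{equation}
Thus, $\ell_1$ incurs no loss, $L_1$ incurs the largest possible loss, and Hilbert space has a transition at $\alpha=1/2$.

\medskip\noindent
{\bf Varying Targets.} In \cite[Section 4]{amo}, fields with different targets are compared through pairs of isometric embeddings. For fields with dense image, the loss then disappears, even without boundedness. Let $\Ury$ denote the Urysohn space.

\begin{reptheorem}{thm:vary}
For each concave modulus $\omega$, there is an $\omega$-field $\pi\colon U\to\Ury$ with the following property. For any Polish space $B$ and any $\omega$-field $f\colon X\to B$, there are isometric embeddings $\imath\colon X\to U$ and $\jmath\colon\overline{f(X)}\to\Ury$ such that $\pi\circ\imath=\jmath\circ f$.
\end{reptheorem}

\noindent
{\bf Continuous Fields.} Theorem \ref{thm:analytic} shows that a family of fields over $B$ is contained in a single field if and only if it is represented within an analytic set of augmented distance matrices of fields. In particular, one field contains all uniformly continuous fields over $B$. If $|B|>1$, none contains all locally constant fields.

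\subsection{Additional Remarks on Earlier Work}

The universal maps of \cite{amo,doucha,doucha2}, and the universal retractions studied more recently in \cite{bgp}, are Lipschitz. The closest work on other moduli is that of Gao and Ren \cite{gaoren}. For a single $[0,1]$-valued function and moduli as above, their Theorem 1.1 says that a universal {\em and ultrahomogeneous} $\omega$-field exists if and only if $\omega$ is superadditive on $\{\omega<1\}$. Their obstruction is a three-point amalgamation problem. Our lower bounds build on that configuration, and the one in Theorem \ref{thm:all} and Proposition \ref{prop:hom} are elementary variants of it. Failure of amalgamation does not, however, preclude universality: over $[0,1]$, every modulus has a universal field (Corollary \ref{cor:super}). To our knowledge, optimal moduli for universality alone have not been determined before.

Several of our techniques have classical sources. Amalgamating an analytic family along a tree is familiar from Banach space theory \cite{ad}, and excluding a universal object by means of uncountably many incompatible ones is standard for graphs (cf.\,\cite{css}). The proof of Lemma \ref{lem:dichotomy} adapts the usual proof of the open coloring dichotomy \cite{feng,todorcevic}. The number $\theta(E)$ is a sequential form of the Sch\"affer constant (cf.\,\cite{gaolau}), and its evaluation for classical spaces is routine. The negative part of Corollary \ref{cor:cont} is a standard diagonal argument, closely related to Christensen's theorem on analytic function spaces \cite{christensen}.

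\subsection{Organization}

Section \ref{sec:prelim} describes the gluing construction behind our universal fields. Section \ref{sec:fixed} treats a fixed Polish target, and Section \ref{sec:banach} specializes to Banach spaces. Section \ref{sec:vary} lets the target vary and Section \ref{sec:cont} drops the modulus. Section \ref{sec:summary} lists remaining questions. An appendix shows that Theorem \ref{thm:stable} can fail without stability.

\section{Preliminaries}\label{sec:prelim}

Polish spaces are non-empty, complete and separable metric spaces, and $\N=\{1,2,\ldots\}$. We write $d$ for any metric that is clear from the context. Polish spaces have at most the cardinality of the continuum, so we may treat classes of fields as sets by passing to isometric copies.

\begin{definition}
A {\em coded family} consists of Polish spaces $X_\xi$, $\xi\in I$, each equipped with a dense sequence $(a_i^\xi)_{i\in\N}$, an integer $L_\xi\ge1$ and a {\em code} $c_\xi\in\N^\N$. Let $N(\xi,\eta)\in\{0,1,\ldots,\infty\}$ be the length of the longest common initial segment of $c_\xi$ and $c_\eta$. Whenever $n\in\N$ and $n\le N(\xi,\eta)$, we require that
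\begin{equation}\label{eq:coded}
L_\xi=L_\eta\quad\text{and}\quad |d(a_i^\xi,a_j^\xi)-d(a_i^\eta,a_j^\eta)|\le2^{-n}\ \text{ for } i,j\le n.
\end{equation}
\end{definition}

We specify $c_\xi(n)$ by listing data that it {\em records}. The data range over a countable set, which we inject into $\N$. Condition \eqref{eq:coded} holds as soon as $c_\xi(n)$ records the {\em basic data} $L_\xi$ and $\lfloor 2^nd(a_i^\xi,a_j^\xi)\rfloor$, $i,j\le n$.

Put $r(\xi,\eta)=2^{-N(\xi,\eta)}$ if $N(\xi,\eta)\ge1$, with $2^{-\infty}=0$, and $r(\xi,\eta)=L_\xi+L_\eta$ otherwise. On $W=\bigsqcup_\xi X_\xi$, define
\begin{equation}\label{eq:rho}
\rho(x,y):=r(\xi,\eta)+\inf_{i\le\max\{N(\xi,\eta),1\}}\big(d(x,a_i^\xi)+d(a_i^\eta,y)\big),\qquad x\in X_\xi,\ y\in X_\eta.
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
The function $\rho$ is a separable pseudo-metric on $W$ that restricts to the given metric on each $X_\xi$.
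\end{lemma}

\begin{proof}
Symmetry is clear, and $\rho=d$ on $X_\xi$ because $(a_i^\xi)$ is dense. For the triangle inequality, let $x\in X_\xi$, $y\in X_\eta$ and $z\in X_\zeta$. By symmetry, assume that $m:=N(\xi,\eta)\le n:=N(\eta,\zeta)$, so that $N(\xi,\zeta)\ge m$. Fix $i\le\max\{m,1\}$ and $j\le\max\{n,1\}$. Then,
\[
\rho(x,z)\le r(\xi,\zeta)+d(x,a_i^\xi)+d(a_i^\zeta,z).
\]
If $n\ge1$, then $L_\eta=L_\zeta$, hence $r(\xi,\zeta)\le r(\xi,\eta)$. Moreover, $i,j\le n$, so \eqref{eq:coded} gives
\[
d(a_i^\zeta,z)\le r(\eta,\zeta)+d(a_i^\eta,y)+d(y,a_j^\eta)+d(a_j^\zeta,z).
\]
If $n=0$, then $i=j=1$ and $r(\xi,\zeta)\le L_\xi+L_\zeta\le r(\xi,\eta)+r(\eta,\zeta)$. In both cases, taking infima over $i$ and $j$ yields $\rho(x,z)\le\rho(x,y)+\rho(y,z)$.

For each finite word that begins some code, select one index $\eta$ whose code begins with it. The countably many points $a_i^\eta$ with $\eta$ selected are dense, since $\rho(a_i^\xi,a_i^\eta)\le2^{-n}$ whenever $i\le n\le N(\xi,\eta)$.
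\end{proof}

\begin{definition}
A {\em pointed field} $(f,a)$ is a field together with a point of its domain. Given a modulus $\Omega$ and $\epsilon>0$, pointed fields $(f,a)$ and $(g,a')$ over $B$ are {\em $(\Omega,\epsilon)$-compatible} if
\[
d(f(x),g(y))\le\Omega\big(d(x,a)+\epsilon+d(a',y)\big)\quad\text{for all } x,y.
\]
A class $\calK$ of fields over $B$ is {\em $\Omega$-colorable} if, for each $\epsilon>0$, the pointed fields $(f,a)$ with $f\in\calK$ can be colored with countably many colors so that any two of the same color, possibly equal, are $(\Omega,\epsilon)$-compatible.
\end{definition}

\begin{proposition}\label{prop:color}
Let $\calK$ be $\Omega$-colorable. Suppose that there are integers $L(f,a)\ge1$ such that any two pointed fields $(f,a)$ and $(g,a')$ from $\calK$ are $(\Omega,L(f,a)+L(g,a'))$-compatible. Then, some $\Omega$-field contains all members of $\calK$. Such integers exist if the members of $\calK$ are bounded.
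\end{proposition}

\begin{proof}
Write $\calK=\{f_\xi\colon X_\xi\to B\}$, choose dense sequences, and put $L_\xi=L(f_\xi,a_1^\xi)$. Let $c_\xi(n)$ record the basic data and the colors of $(f_\xi,a_i^\xi)$, $i\le n$, for $\epsilon=2^{-n}$. Let $F\colon W\to B$ restrict to $f_\xi$ on $X_\xi$. We claim that
\[
d(F(x),F(y))\le\Omega(\rho(x,y)),\qquad x\in X_\xi,\ y\in X_\eta.
\]
If $N(\xi,\eta)=0$, this is the hypothesis on $L$. Otherwise, for all $i\le n\le N(\xi,\eta)$,
\[
d(F(x),F(y))\le\Omega\big(d(x,a_i^\xi)+2^{-n}+d(a_i^\eta,y)\big).
\]
Take $n=N(\xi,\eta)$, or let $n\to\infty$ if this is infinite, and then take the infimum over $i$. This proves the claim. Hence, $F$ induces an $\Omega$-field on the completion of the metric quotient of $W$. By Lemma \ref{lem:glue}, this space is Polish and the field contains every $f_\xi$.

For the last statement, fix $o\in B$ and choose $L(f,a)=L(f)$ so that
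\begin{equation}\label{eq:L}
2\sup_x d(o,f(x))\le\Omega(L(f)).
\end{equation}
Then, $d(f(x),g(y))\le\Omega(\max\{L(f),L(g)\})$ for all $x$ and $y$.
\end{proof}

\section{Universal Fields over a Fixed Target}\label{sec:fixed}

\subsection{Unbounded Fields}

\begin{theorem}\label{thm:all}
For any Polish space $B$, modulus $\omega$ and $\lambda>1$, some $\lambda\op$-field contains all $\omega$-fields over $B$. Over a nonzero Banach space, some $(C,\alpha)$-H\"older field contains all $(1,\alpha)$-H\"older fields if and only if $C>2^{1-\alpha}$.
\end{theorem}

\begin{proof}
Pointed $\omega$-fields satisfy
\[
d(f(x),g(y))\le\op\big(d(x,a)+d(a',y)\big)+d(f(a),g(a')).
\]
They are therefore $(\lambda\op,\epsilon)$-compatible whenever $d(f(a),g(a'))\le(\lambda-1)\op(\epsilon)$. Partition $B$ into countably many sets of diameter at most $(\lambda-1)\op(\epsilon)$ and color $(f,a)$ by the set containing $f(a)$. Fix $o\in B$ and choose $L(f,a)$ with $2d(o,f(a))\le(\lambda-1)\op(L(f,a))$. Proposition \ref{prop:color} gives the first statement. For $\omega(t)=t^\alpha$, we have $\op(t)=2^{1-\alpha}t^\alpha$, so every $C>2^{1-\alpha}$ is attained.

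Conversely, let $e$ be a unit vector. The fields $f(s)=(s^\alpha+1)e$ and $g(s)=-s^\alpha e$ on $[0,\infty)$ are $(1,\alpha)$-H\"older. Suppose that a $(2^{1-\alpha},\alpha)$-H\"older field contains both, with the two copies of $0$ at distance $R$. Then,
\[
2s^\alpha+1\le2^{1-\alpha}(2s+R)^\alpha=2(s+R/2)^\alpha
\]
for all $s\ge0$. This is false for large $s$, since $(s+R/2)^\alpha-s^\alpha\to0$.
\end{proof}

\subsection{The Optimal Modulus for Bounded Fields}

Let $T$ be the set of finite binary words. We write $|\sigma|$ for the length of $\sigma$, and $\sigma\prec\tau$ if $\sigma$ is a proper initial segment of $\tau$.

\begin{definition}\label{def:tree}
Given $s_0,s_1>0$, set $s(\emptyset)=0$ and $s(\sigma i)=s_i$ for $\sigma\in T$ and $i\in\{0,1\}$. An {\em $\omega$-tree of type $(s_0,s_1)$} in $B$ is a family $(b_\sigma)_{\sigma\in T}$ of points of $B$ such that
\[
d(b_\sigma,b_\tau)\le\omega\big(s(\sigma)+s(\tau)\big)\quad\text{whenever }\sigma\prec\tau.
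\]
Its {\em spread} is $\inf_\sigma d(b_{\sigma0},b_{\sigma1})$. For $t>0$, let $\omega_B(t)$ be the supremum of the spreads of all $\omega$-trees in $B$ with $s_0+s_1\le t$.
\end{definition}

Since $d(b_\emptyset,b_{\sigma i})\le\omega(s_i)$, every $\omega$-tree is bounded and $\omega_B\le\op$. The next lemma turns the absence of trees into a coloring.

\begin{lemma}\label{lem:dichotomy}
Let $s_0,s_1,\delta>0$ and $D>\omega_B(s_0+s_1+2\delta)$. The pointed $\omega$-fields over $B$ can be colored with countably many colors so that, if $(f,a)$ and $(g,a')$ have the same color, $d(x,a)<s_0$ and $d(y,a')<s_1$, then $d(f(x),g(y))\le D$.
\end{lemma}

\begin{proof}
Let $\calP$ be the set of pointed $\omega$-fields over $B$. For $p=(f,a)$ and $i\in\{0,1\}$, put $K_i(p)=\{f(x)\colon d(x,a)<s_i\}$. Call $S\subseteq\calP$ {\em good} if $d(b,b')\le D$ for all $p,q\in S$, $b\in K_0(p)$ and $b'\in K_1(q)$. Call $S$ {\em small} if it is a countable union of good sets. We must show that $\calP$ is small, so suppose that it is not.

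Choose $\beta>0$ such that $\omega(t)+2\beta\le\omega(t+\delta)$ for $0\le t\le2(s_0+s_1)$, and a countable cover $\calV$ of $B$ by sets of diameter at most $\beta$. For $V\in\calV$, let
\[
[V]=\{(f,a)\in\calP\colon f(a)\in V\}\quad\text{and}\quad[V]_i=\{p\in\calP\colon K_i(p)\cap V\ne\emptyset\}.
\]
A {\em cell} is a finite intersection of such sets. There are countably many cells, so the union of all small cells is small and its complement $\calQ$ is non-empty. If a cell $O$ meets $\calQ$, then $O$ is not small, and therefore $O\cap\calQ$ is not good.

We construct points $b_\sigma\in V_\sigma\in\calV$ and cells $O_\sigma$ meeting $\calQ$. Pick $(f,a)\in\calQ$, set $b_\emptyset=f(a)$, choose $V_\emptyset\ni b_\emptyset$ and let $O_\emptyset=[V_\emptyset]$. Given $O_\sigma$, there are $p_0,p_1\in O_\sigma\cap\calQ$ and $b_{\sigma i}\in K_i(p_i)$ with $d(b_{\sigma0},b_{\sigma1})>D$. Choose $V_{\sigma i}\ni b_{\sigma i}$ and let $O_{\sigma i}=O_\sigma\cap[V_{\sigma i}]_i$, which contains $p_i$.

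If $\sigma\prec\tau$, take any $(f,a)\in O_\tau\subseteq O_\sigma$. There are points $x$ and $x'$ with $d(x,a)\le s(\sigma)$, $d(x',a)\le s(\tau)$, $f(x)\in V_\sigma$ and $f(x')\in V_\tau$. Hence,
\[
d(b_\sigma,b_\tau)\le\omega\big(s(\sigma)+s(\tau)\big)+2\beta\le\omega\big(s(\sigma)+s(\tau)+\delta\big).
\]
As $\tau\ne\emptyset$, this shows that $(b_\sigma)$ is an $\omega$-tree of type $(s_0+\delta,s_1+\delta)$. Its spread is at least $D$, a contradiction.
\end{proof}

\begin{theorem}[Optimal Modulus]\label{thm:least}
Let $B$ be a Polish space and $\omega,\Omega$ be moduli. Some $\Omega$-field contains all bounded $\omega$-fields over $B$ if and only if $\Omega(t)\ge\omega_B(t)$ for all $t>0$.
\end{theorem}

\begin{proof}
{\em Necessity.} Let $\pi\colon U\to B$ be such a field and $(b_\sigma)$ be an $\omega$-tree of type $(s_0,s_1)$ and spread $D$. For $\xi\in\{0,1\}^\N$, let $X_\xi$ be the set of finite initial segments of $\xi$, with the star metric $d(\sigma,\tau)=s(\sigma)+s(\tau)$ for $\sigma\ne\tau$. This space is countable, bounded and uniformly discrete, and $\sigma\mapsto b_\sigma$ is a bounded $\omega$-field on it. Let $\imath_\xi\colon X_\xi\to U$ embed this field in $\pi$.

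Let $\epsilon>0$. Since $U$ is separable and there are uncountably many $\xi$, there exist $\xi\ne\eta$ with $d(\imath_\xi(\emptyset),\imath_\eta(\emptyset))<\epsilon$. Let $\sigma$ be their longest common initial segment, say with $\sigma0\in X_\xi$ and $\sigma1\in X_\eta$. Then,
\[
D\le d\big(\pi(\imath_\xi(\sigma0)),\pi(\imath_\eta(\sigma1))\big)\le\Omega(s_0+\epsilon+s_1).
\]
Letting $\epsilon\to0$ and taking the supremum over trees, we obtain $\omega_B\le\Omega$.

\smallskip
{\em Sufficiency.} By Proposition \ref{prop:color}, it suffices to show that the bounded $\omega$-fields are $\Omega$-colorable. Given $\epsilon>0$, let $\delta=\epsilon/5$. For each pair $s_0,s_1\in\delta\N$, apply Lemma \ref{lem:dichotomy} with
\[
D=\Omega(s_0+s_1+3\delta)>\omega_B(s_0+s_1+2\delta).
\]
With $L(f)$ as in \eqref{eq:L}, color $(f,a)$ by $L(f)$ together with its colors for the finitely many pairs with $s_0,s_1\le L(f)+\delta$.

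Suppose that $(f,a)$ and $(g,a')$ have the same color, and write $L=L(f)=L(g)$. If $d(x,a)\ge L$ or $d(y,a')\ge L$, the required inequality follows from $d(f(x),g(y))\le\Omega(L)$. Otherwise, choose $s_0,s_1\in\delta\N$ with $d(x,a)<s_0\le d(x,a)+\delta$ and $d(y,a')<s_1\le d(y,a')+\delta$. Then,
\[
d(f(x),g(y))\le\Omega(s_0+s_1+3\delta)\le\Omega\big(d(x,a)+\epsilon+d(a',y)\big).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:super}
Let $\omega$ be a modulus.
\begin{enumerate}[\rm (i)]
\item If closed balls in $B$ are compact, some $\omega$-field contains all bounded $\omega$-fields over $B$.
\item If $B$ contains an isometric copy of $c_0$, for example if $B=\Ury$, then $\omega_B=\op$.
\item There is an $\omega$-field containing all $\omega$-fields over $B$, for every Polish space $B$, if and only if $\omega$ is superadditive. For concave $\omega$, this happens if and only if $\omega$ is linear.
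\end{enumerate}
\end{corollary}

\begin{proof}
(i) Given an $\omega$-tree of type $(s_0,s_1)$ and spread $D$, let $u_n=b_{0^n0}$ and $v_n=b_{0^n1}$. We have $d(u_n,v_n)\ge D$, and $d(u_n,v_m)\le\omega(s_0+s_1)$ for $n<m$. Passing to a subsequence along which both sequences converge gives $D\le\omega(s_0+s_1)$. Thus, $\omega_B\le\omega$.

(ii) Let $(e_n)$ be the standard basis of $c_0$. The points $b_\emptyset=0$ and $b_{\sigma i}=(-1)^i\omega(s_i)e_{|\sigma|+1}$ form an $\omega$-tree of type $(s_0,s_1)$ and spread $\omega(s_0)+\omega(s_1)$.

(iii) By (ii) and Theorem \ref{thm:least}, universality over $c_0$ forces $\omega\ge\op$, which is superadditivity. Conversely, if $\omega$ is superadditive, then $\omega^{-1}\circ d$ is a complete and separable metric on $B$. The $\omega$-fields are precisely the 1-Lipschitz maps for this metric, and these have a universal member \cite[Section 3]{amo}. A concave modulus is subadditive, so it is superadditive only if it is linear.
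\end{proof}

\subsection{Compactness and Homogeneity}

The lower bound in Theorem \ref{thm:least} requires non-compact domains, whatever the target.

\begin{proposition}
For any Polish space $B$ and modulus $\omega$, some $\omega$-field contains all $\omega$-fields over $B$ with compact domain.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$. For each integer $R\ge0$, choose $\beta_R>0$ such that $\omega(t+\beta_R)+\beta_R\le\omega(t+\epsilon)$ on $[0,2R]$. To $(f\colon X\to B,a)$, associate $R=\lceil\operatorname{diam}X\rceil$ and the compact set $\{(f(x),d(x,a))\colon x\in X\}\subseteq B\times\R$, where the product has the max metric. The non-empty compact subsets of $B\times\R$ form a separable space under the Hausdorff distance. Hence, there is a countable coloring in which equal colors imply equal $R$ and Hausdorff distance less than $\beta_R$.

If $(f,a)$ and $(g,a')$ have the same color, then for each $y$ there is $x'$ with $d(f(x'),g(y))\le\beta_R$ and $d(x',a)\le d(y,a')+\beta_R$. Thus,
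\[
d(f(x),g(y))\le\omega\big(d(x,a)+d(y,a')+\beta_R\big)+\beta_R\le\omega\big(d(x,a)+\epsilon+d(a',y)\big),
\]
and Proposition \ref{prop:color} applies.
\end{proof}

Homogeneity, on the other hand, cannot be recovered for H\"older fields over a nonzero Banach space, even with a much weaker modulus. An {\em automorphism} of $\pi\colon U\to B$ is a bijective isometry $\psi$ of $U$ with $\pi\circ\psi=\pi$.

\begin{proposition}\label{prop:hom}
Suppose that $\omega(t)/t\to\infty$ as $t\to0$ and that $B$ contains a non-constant rectifiable curve. If the automorphisms of a field $\pi\colon U\to B$ act transitively on each fiber, then $\pi$ does not contain all two-point $\omega$-fields.
\end{proposition}

\begin{proof}
Suppose that it does. Let $\gamma\colon[0,\ell]\to B$ be 1-Lipschitz with $\gamma(0)\ne\gamma(\ell)$, fix $u\in\pi^{-1}(\gamma(0))$, and put $t_n=\omega^{-1}(\ell/n)$. By transitivity, every point over $\gamma(k\ell/n)$, $0\le k<n$, is at distance $t_n$ from a point over $\gamma((k+1)\ell/n)$. Some point over $\gamma(\ell)$ is therefore within $nt_n=\ell\,t_n/\omega(t_n)$ of $u$. As this tends to $0$, the map $\pi$ is discontinuous at $u$.
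\end{proof}

\section{Banach Space Targets}\label{sec:banach}

A Banach space is {\em stable} if
\[
\lim_{n,\calU}\lim_{m,\calV}\|x_n-y_m\|=\lim_{m,\calV}\lim_{n,\calU}\|x_n-y_m\|
\]
for all bounded sequences $(x_n)$ and $(y_m)$ and all free ultrafilters $\calU$ and $\calV$ on $\N$. Finite-dimensional spaces are stable, and so are $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$ \cite{km}.

Along a branch of an $\omega$-tree, only one point of each pair $b_{\sigma0},b_{\sigma1}$ is constrained relative to the later points. We find a branch along which stability transfers the constraint to the other point as well.

\begin{lemma}\label{lem:branch}
Let $(b_\sigma)_{\sigma\in T}$ be a bounded family in a Banach space $E$, and let $p_n\in\{0,1\}$ be the parity of $n$. There are words $\sigma_n$ with $\sigma_np_n\preceq\sigma_{n+1}$ such that $\lim_n\|b_{\sigma_ni}-y\|$ exists for all $y\in E$ and $i\in\{0,1\}$.
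\end{lemma}

\begin{proof}
Since $E$ is separable, the pairs $\Phi(\sigma)=(\|b_{\sigma0}-\cdot\|,\|b_{\sigma1}-\cdot\|)$ lie in a set of pairs of 1-Lipschitz functions that is compact and metrizable under pointwise convergence. Fix a compatible metric.

Say that $S\subseteq T$ is {\em dense above} $\tau$ if every word $\tau'\succeq\tau$ has an extension in $S$. If such a set is split into finitely many pieces, some piece is dense above some $\tau'\succeq\tau$. Otherwise, successive extensions would avoid each piece in turn and produce a word with no extension in $S$.

Start with $S_0=T$ and $\tau_0=\emptyset$. Given $S_{n-1}$ dense above $\tau_{n-1}$, split it into finitely many pieces whose images under $\Phi$ have diameter at most $1/n$. Let $S_n$ be a piece that is dense above some $\tau'\succeq\tau_{n-1}$. Choose $\sigma_n\in S_n$ with $\sigma_n\succeq\tau'$ and put $\tau_n=\sigma_np_n$, so that $S_n$ is dense above $\tau_n$. The sets $S_n$ are nested, so $(\Phi(\sigma_n))$ is Cauchy.
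\end{proof}

\begin{theorem}\label{thm:stable}
If $E$ is a nonzero stable Banach space and $\omega$ is a concave modulus, then
\[
\omega_E(t)=\min\Big\{2\omega(t/2),\ \frac{2}{\theta(E)}\,\omega(t)\Big\}.
\]
\end{theorem}

\begin{proof}
{\em Lower bound.} This part does not use stability. Let $\theta'>\theta(E)$ and choose unit vectors with $\|w_n\pm w_m\|\le\theta'$ for $n\ne m$. Put $\kappa=\min\{\omega(t/2),\omega(t)/\theta'\}$. The points $b_\emptyset=0$ and $b_{\sigma i}=(-1)^i\kappa\,w_{|\sigma|+1}$ form an $\omega$-tree of type $(t/2,t/2)$ and spread $2\kappa$. Now let $\theta'\to\theta(E)$.

\smallskip
{\em Upper bound.} We know that $\omega_E(t)\le\op(t)=2\omega(t/2)$. Let $(b_\sigma)$ be an $\omega$-tree of type $(s_0,s_1)$ and spread $D>0$. It remains to prove that $\theta(E)\le2\omega(s_0+s_1)/D$.

Take $\sigma_n$ from Lemma \ref{lem:branch} and write $x_n^i=b_{\sigma_ni}$ and $\phi_i(y)=\lim_n\|x_n^i-y\|$. If $p_n=i$ and $m>n$, then $\sigma_ni\prec\sigma_mj$ for $j\in\{0,1\}$, so that $\|x_n^i-x_m^j\|\le\omega(s_i+s_j)$. Let $\calU$ be a free ultrafilter and $\calU_i$ be a free ultrafilter containing $\{n\colon p_n=i\}$. Using stability twice, we obtain
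\begin{equation}\label{eq:swap}
\lim_{n,\calU}\lim_{m,\calU}\|x_n^i-x_m^j\|=\lim_{m,\calU}\phi_i(x_m^j)=\lim_{n,\calU_i}\lim_{m,\calU}\|x_n^i-x_m^j\|\le\omega(s_i+s_j)
\end{equation}
for all $i,j\in\{0,1\}$. The bounded sequence $z_n=x_n^0-x_n^1$ satisfies $\|z_n\|\ge D$ and
\[
z_n+z_m=(x_n^0-x_m^1)-(x_n^1-x_m^0),\qquad z_n-z_m=(x_n^0-x_m^0)-(x_n^1-x_m^1).
\]
Concavity gives $\omega(2s_0)+\omega(2s_1)\le2\omega(s_0+s_1)$. By \eqref{eq:swap}, the iterated limits of both $\|z_n+z_m\|$ and $\|z_n-z_m\|$ are thus at most $2\omega(s_0+s_1)$. Let $w_n=z_n/\|z_n\|$ and $h(n,m)=\max_\pm\|w_n\pm w_m\|$. Since $\|z_n\|$ has a limit along $\calU$ that is at least $D$,
\[
\lim_{n,\calU}\lim_{m,\calU}h(n,m)\le2\omega(s_0+s_1)/D.
\]
Let $\theta'$ exceed the right-hand side. The set $A$ of those $n$ for which $A_n=\{m>n\colon h(n,m)<\theta'\}$ belongs to $\calU$ is itself in $\calU$. Choose $n_1\in A$ and $n_{k+1}\in A\cap A_{n_1}\cap\dots\cap A_{n_k}$. The sequence $(w_{n_k})$ shows that $\theta(E)\le\theta'$.
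\end{proof}

\begin{corollary}
If $E$ is a nonzero stable Banach space, then $H_\alpha(E)=\min\{2^{1-\alpha},2/\theta(E)\}$. The formulas in \eqref{eq:values} hold.
\end{corollary}

\begin{proof}
The first statement follows from Theorems \ref{thm:least} and \ref{thm:stable}, and the value for $c_0$ from Corollary \ref{cor:super}(ii). It remains to evaluate \eqref{eq:theta}. In finite dimensions, passing to a convergent subsequence gives $\theta=2$.

The standard basis gives $\theta(\ell_p)\le2^{1/p}$. Conversely, any sequence of unit vectors has a subsequence $(w_n)$ that converges coordinatewise to some $w\in\ell_p$. If $(y_m)$ is bounded and coordinatewise null, then $\|x+y_m\|^p-\|y_m\|^p\to\|x\|^p$ for every $x$. Hence, $\|w_m-w\|^p\to1-\|w\|^p$ and
\[
\lim_n\lim_m\|w_n+w_m\|^p=\|2w\|^p+2(1-\|w\|^p)\ge2.
\]
Thus, $\theta(\ell_p)=2^{1/p}$.

In $L_p[0,1]$, integrate the scalar inequality $|x+y|^p+|x-y|^p\ge\min\{2,2^{p-1}\}(|x|^p+|y|^p)$ \cite{clarkson}. This gives $\theta(L_p)\ge2^{\min\{1/p,\,1-1/p\}}$. Equality is attained by disjointly supported unit vectors if $p\ge2$, and by the Rademacher functions if $p\le2$.
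\end{proof}

\section{Fields with Varying Targets}\label{sec:vary}

We now glue the images as well as the domains. The difficulty is that a chain passing through other fields might shorten a distance within the image of a given field. The following alternative lets us remove such detours one at a time.

\begin{lemma}\label{lem:concave}
Let $\omega$ be a concave modulus, $\epsilon>0$ and $R\ge0$. There is $\delta=\delta(\epsilon,R)>0$ such that, for all $s,t\ge\epsilon$, at least one of the following holds:
\begin{enumerate}[\rm (a)]
\item $\omega(s+t+R)\le\omega(s)+\omega(t)$;
\item $\omega(s+\delta)+\delta+\omega(t-\epsilon+\delta)\le\omega(s)+\omega(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\epsilon\,\omega(\epsilon)/(2\epsilon+2R)$ and choose $0<\delta\le\epsilon/2$ with $\omega(\delta)+\delta\le\gamma$. If $\omega(t)-\omega(t-\epsilon/2)\ge\gamma$, then (b) follows from $\omega(s+\delta)\le\omega(s)+\omega(\delta)$. Otherwise, the slopes of $\omega$ on $[t,\infty)$ are at most $2\gamma/\epsilon$, so $\omega(\epsilon+t+R)\le\omega(t)+\omega(\epsilon)$. By concavity,
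\[
\omega(s+t+R)-\omega(s)\le\omega(\epsilon+t+R)-\omega(\epsilon)\le\omega(t).\qedhere
\]
\end{proof}

\begin{theorem}[Universality without Loss]\label{thm:vary}
For each concave modulus $\omega$, there is an $\omega$-field $\pi\colon U\to\Ury$ with the following property. For any Polish space $B$ and any $\omega$-field $f\colon X\to B$, there are isometric embeddings $\imath\colon X\to U$ and $\jmath\colon\overline{f(X)}\to\Ury$ such that $\pi\circ\imath=\jmath\circ f$.
\end{theorem}

\begin{proof}
An $\omega$-field induces a pseudo-metric $d'(x,y)=d(f(x),f(y))\le\omega(d(x,y))$ on its domain. Let $(X_\xi,d,d')$, $\xi\in I$, list one representative of each isomorphism class of such triples. Choose dense sequences $(a_i^\xi)$ and put $L_\xi=1$.

\smallskip\noindent
{\bf Step 1: the codes.} Fix $\xi$ and $n$. Let $R=\lceil\max_{i,j\le n}d(a_i^\xi,a_j^\xi)\rceil$ and $\delta=\delta(2^{-n},R)$. Consider the set of vectors
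\[
\Big(\big(\lfloor d(x,a_i^\xi)/\delta\rfloor\big)_{i\le n},\ \big(\lfloor d(x',a_i^\xi)/\delta\rfloor\big)_{i\le n},\ \lfloor d'(x,x')/\delta\rfloor\Big),\qquad x,x'\in X_\xi.
\]
By Dickson's lemma \cite{dickson}, a subset of $\mathbb{Z}_{\ge0}^{2n+1}$ has only finitely many minimal elements in the coordinatewise order, and each of its elements dominates one of them. Let $c_\xi(n)$ record the basic data, $R$, the numbers $\lfloor2^nd'(a_i^\xi,a_j^\xi)\rfloor$ for $i,j\le n$, and this finite set of minimal vectors.

For $n=1$, we have $R=0$ and the only minimal vector is zero. Hence, $N(\xi,\eta)\ge1$ always. If $N(\xi,\eta)=\infty$, then $a_i^\xi\mapsto a_i^\eta$ extends to an isomorphism, so $\xi=\eta$. Finally, if $c_\eta(n)=c_\zeta(n)$, then for all $y,y'\in X_\eta$ there are $z,z'\in X_\zeta$ such that, for $i\le n$,
\begin{equation}\label{eq:copy}
d(z,a_i^\zeta)\le d(y,a_i^\eta)+\delta,\qquad d(z',a_i^\zeta)\le d(y',a_i^\eta)+\delta,\qquad d'(z,z')\le d'(y,y')+\delta.
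\end{equation}
Let $(W,\rho)$ be the space given by Lemma \ref{lem:glue}.

\smallskip\noindent
{\bf Step 2: removing a detour.} Suppose that $m:=N(\xi,\eta)\le n:=N(\eta,\zeta)$, and let $u\in X_\xi$, $y,y'\in X_\eta$ and $v\in X_\zeta$. We claim that some $z\in X_\zeta$ satisfies
\begin{equation}\label{eq:detour}
\omega(\rho(u,z))+d'(z,v)\le\omega(\rho(u,y))+d'(y,y')+\omega(\rho(y',v)).
\end{equation}
If $n=\infty$, then $\eta=\zeta$ and we take $z=y$. Otherwise, let $\epsilon=2^{-n}$, and let $R$ and $\delta$ be the values shared by $\eta$ and $\zeta$ at level $n$. There are $i\le m$ and $j\le n$ such that
\[
s:=\rho(u,y)=2^{-m}+d(u,a_i^\xi)+d(a_i^\eta,y),\qquad t:=\rho(y',v)=\epsilon+d(y',a_j^\eta)+d(a_j^\zeta,v).
\]
Both $s$ and $t$ are at least $\epsilon$. Since $N(\xi,\zeta)\ge m$, every $z\in X_\zeta$ satisfies
\begin{equation}\label{eq:uz}
\rho(u,z)\le2^{-m}+d(u,a_i^\xi)+d(a_i^\zeta,z).
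\end{equation}
In case (a) of Lemma \ref{lem:concave}, take $z=v$. Since $d(a_i^\zeta,v)\le R+d(a_j^\zeta,v)$, inequality \eqref{eq:uz} gives $\rho(u,v)\le s+t+R$, and \eqref{eq:detour} follows. In case (b), take $z$ and $z'$ as in \eqref{eq:copy}. Then, $\rho(u,z)\le s+\delta$ and $d(z',v)\le t-\epsilon+\delta$, so that
\[
\omega(\rho(u,z))+d'(z,v)\le\omega(s+\delta)+d'(y,y')+\delta+\omega(t-\epsilon+\delta).
\]
This again gives \eqref{eq:detour}.

\smallskip\noindent
{\bf Step 3: the target.} A {\em chain} from $x_0$ to $x_k'$ is a sequence of pairs $(x_j,x_j')\in X_{\xi_j}\times X_{\xi_j}$, $0\le j\le k$. Its {\em cost} is
\[
\sum_{j=0}^kd'(x_j,x_j')+\sum_{j=1}^k\omega(\rho(x_{j-1}',x_j)).
\]
The infimum of the costs of chains between two points defines a pseudo-metric $\rho'$ on $W$. It satisfies $\rho'\le\omega\circ\rho$, and $\rho'\le d'$ on each $X_\xi$. We show by induction on $k$ that a chain with $\xi_0=\xi_k$ costs at least $d'(x_0,x_k')$.

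For $k\le1$, this follows from $d'\le\omega\circ d$ and the triangle inequality. Let $k\ge2$. After reversing the chain if necessary, the maximum of $N(\xi_j,\xi_{j+1})$ over $0\le j<k$ is attained at some $j\ge1$. Apply Step 2 with $u=x_{j-1}'$, $(y,y')=(x_j,x_j')$ and $v=x_{j+1}$. Replace the pairs numbered $j$ and $j+1$ with the single pair $(z,x_{j+1}')$. The endpoints are unchanged and, by \eqref{eq:detour}, the cost does not increase. This completes the induction, so $\rho'=d'$ on each $X_\xi$.

Let $U$ and $Z$ be the completions of the metric quotients of $(W,\rho)$ and $(W,\rho')$, respectively. The identity of $W$ induces a map $\pi\colon U\to Z$ with modulus $\omega$ and dense image. Hence, $Z$ is Polish and may be regarded as a subspace of $\Ury$. Given an $\omega$-field $f\colon X\to B$, let $\imath$ identify $(X,d,d')$ with some $X_\xi\subseteq U$. The map $f(x)\mapsto\pi(\imath(x))$ is well defined and isometric, and its extension to $\overline{f(X)}$ is the required $\jmath$.
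\end{proof}

\section{Continuous Fields and Augmented Distance Matrices}\label{sec:cont}

Following \cite[Section 6]{amo}, let $\mathcal{R}_B$ be the space of {\em augmented distance matrices} $M=(r_{ij},b_i)$, where $(r_{ij})$ is a pseudo-metric on $\N$ and $b_i\in B$. It is a closed subspace of $\R^{\N\times\N}\times B^\N$. We say that $M$ {\em represents} a field $f\colon X\to B$ if $r_{ij}=d(a_i,a_j)$ and $b_i=f(a_i)$ for a dense sequence $(a_i)$ in $X$. In this case, $M$ determines $f$ up to isometry. Let $\mathcal{C}_B\subseteq\mathcal{R}_B$ be the set of matrices that represent fields.

A non-empty set is {\em analytic} if it is a continuous image of $\N^\N$. In Polish spaces, Borel sets are analytic, and so are Borel images of analytic sets \cite[Section 14]{kechris}.

\begin{theorem}\label{thm:analytic}
A non-empty class $\calK$ of fields over $B$ is contained in a single field if and only if some analytic set $A\subseteq\mathcal{C}_B$ includes a matrix representing each member of $\calK$.
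\end{theorem}

\begin{proof}
If $\pi\colon U\to B$ contains all members of $\calK$, let $A$ be the image of $U^\N$ under the continuous map $(u_i)\mapsto(d(u_i,u_j),\pi(u_i))$. Each of these matrices represents the restriction of $\pi$ to the closure of a sequence, so $A$ has the required properties.

Conversely, let $A$ be given. Set $\chi_{ikl}(M)=1$ if $d(b_i,b_j)\le1/l$ for all $j$ with $r_{ij}<1/k$, and $\chi_{ikl}(M)=0$ otherwise. Fix a dense sequence $(y_q)$ in $B$. For $i,j,k,l\le n$, let $c(M)(n)$ record $\lfloor2^nr_{ij}\rfloor$, $\chi_{ikl}(M)$ and the least $q$ with $d(b_i,y_q)<2^{-n}$. The map $c\colon\mathcal{R}_B\to\N^\N$ is Borel and injective, so there is a continuous surjection $h\colon\N^\N\to c(A)$.

For $\xi\in\N^\N$, let $M_\xi=c^{-1}(h(\xi))$ and let $f_\xi\colon X_\xi\to B$ be the field it represents, with dense sequence $(a_i^\xi)$. Put $L_\xi=1$ and let $c_\xi(n)$ record $\xi(n)$ and $h(\xi)(n)$. Distinct indices have distinct codes, so $\rho$ is a metric on $W$. It suffices to show that $W$ is complete and that $F=\bigsqcup f_\xi$ is continuous.

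\smallskip
{\em Completeness.} Let $x_k\in X_{\xi_k}$ be a Cauchy sequence. Since $\rho(x_k,x_m)\ge r(\xi_k,\xi_m)$, the sequence $(\xi_k)$ converges to some $\xi$. By continuity of $h$, we have $N(\xi_m,\xi)\to\infty$. If $\xi_k\ne\xi$, then $N(\xi_k,\xi_m)=N(\xi_k,\xi)$ for all large $m$, and \eqref{eq:rho} gives $\rho(x_k,x_m)\ge\operatorname{dist}(x_k,X_\xi)$. Hence, $\operatorname{dist}(x_k,X_\xi)\to0$. As $X_\xi$ is complete, $(x_k)$ converges.

\smallskip
{\em Continuity.} Let $x\in X_\xi$ and $l\in\N$. Choose $k$ such that $f_\xi$ maps the ball of radius $2/k$ about $x$ to a set of diameter at most $1/l$, and choose $i$ with $d(x,a_i^\xi)<1/(3k)$. Then, $\chi_{ikl}(M_\xi)=1$. Take $n\ge i,k,l$ with $2^{-n}<\min\{1/(3k),1/l\}$. If $y\in X_\eta$ and $\rho(x,y)<2^{-n}$, then $N(\xi,\eta)\ge n$. Consequently, $\chi_{ikl}(M_\eta)=1$, $d(F(a_i^\xi),F(a_i^\eta))<2/l$, and
\[
d(y,a_i^\eta)\le\rho(y,x)+d(x,a_i^\xi)+2^{-n}<1/k.
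\]
Since $f_\eta$ is continuous and $(a_j^\eta)$ is dense, it follows that $d(F(y),F(a_i^\eta))\le1/l$. Therefore, $d(F(x),F(y))\le4/l$.
\end{proof}

\begin{corollary}\label{cor:cont}
For any Polish space $B$, some field contains all uniformly continuous fields over $B$. If $|B|>1$, no field contains all locally constant fields over $B$.
\end{corollary}

\begin{proof}
The matrices representing uniformly continuous fields form the Borel set $\{M\colon\forall l\,\exists k\,\forall i\ \chi_{ikl}(M)=1\}$. This proves the first statement.

For the second, let $X=\N^\N$ with its usual complete ultrametric, and suppose that $\pi\colon U\to B$ contains all locally constant fields on $X$. Restriction to a countable dense set identifies the isometric embeddings $X\to U$ with a non-empty closed subset of $U^\N$, and evaluation is jointly continuous. Let $x\mapsto\imath_x$ be a continuous surjection from $X$ onto this set. Then, $g(x)=\pi(\imath_x(x))$ is continuous.

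Fix $b\ne b'$ in $B$. Disjoint closed subsets of an ultrametric space are separated by a clopen set, so some clopen $S$ contains $g^{-1}(b)$ and misses $g^{-1}(b')$. Let $f$ equal $b'$ on $S$ and $b$ elsewhere. Then, $f$ is locally constant and $f(x)\ne g(x)$ for every $x$. Hence, $f\ne\pi\circ\imath_x$ for every $x$, a contradiction.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

The universality theorem for Lipschitz fields extends, without loss and over all fixed targets, to the superadditive moduli and to no others. For bounded fields, the loss is exactly the one detected by binary trees in the target, and we evaluated it for concave moduli and stable Banach spaces. For concave moduli, it vanishes once images are allowed to move by isometric embeddings.

Three questions are not settled here: (i) the value of $\omega_E$ for general non-stable Banach spaces; (ii) the optimal modulus for unbounded fields over an arbitrary Polish target; (iii) whether the embedding $\jmath$ in Theorem \ref{thm:vary} can be defined on all of $B$ when $f(X)$ is not dense.

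\appendix
\section{Appendix}

\begin{proposition}
There is a Banach space $E$, isomorphic to $\ell_1$, with $\theta(E)\ge6/5$ and $H_\alpha(E)=2^{1-\alpha}$ for all $0<\alpha<1$. Thus, the formula of Theorem \ref{thm:stable} fails for $E$ and $\omega(t)=t^\alpha$ whenever $2^\alpha<6/5$.
\end{proposition}

\begin{proof}
Let $T'=T\setminus\{\emptyset\}$. Call $\phi\colon T'\to[-1,1]$ {\em admissible} if $|\phi(\sigma)-\phi(\tau)|\le1$ whenever $\sigma\prec\tau$. Let $E$ be $\ell_1(T')$ with the norm $\|x\|=\sup_\phi\langle\phi,x\rangle$, over admissible $\phi$. Then, $\|x\|_1/2\le\|x\|\le\|x\|_1$. The basis vectors satisfy $\|e_\sigma\|=1$, $\|e_{\sigma0}-e_{\sigma1}\|=2$, and $\|e_\sigma-e_\tau\|\le1$ for $\sigma\prec\tau$. Hence, $b_\emptyset=0$ and $b_\sigma=\omega(t/2)e_\sigma$ define an $\omega$-tree of type $(t/2,t/2)$ and spread $2\omega(t/2)$. This gives $H_\alpha(E)=2^{1-\alpha}$.

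Let $P_k$ denote restriction to words of length at most $k$. It has norm one, because truncation preserves admissibility. We claim that, if $x=P_kx$, then
\begin{equation}\label{eq:tail}
\max_\pm\|x\pm y\|\ge\|x\|+\tfrac12\|y-P_ky\|_1\quad\text{for all }y\in E.
\end{equation}
Choose an admissible $\phi$ with $\langle\phi,x\rangle=\|x\|$. For $|\sigma|=k$, the values of $\phi$ on the non-empty initial segments of $\sigma$, together with $0$, lie in an interval $[m_\sigma-\frac12,m_\sigma+\frac12]$. Let $\phi_\pm$ agree with $\phi$ on words of length at most $k$, and set $\phi_\pm(\tau)=m_\sigma\pm\frac12\operatorname{sgn}y(\tau)$ for $\tau\succ\sigma$. Both functions are admissible, and
\[
\langle\phi_+,x+y\rangle+\langle\phi_-,x-y\rangle=2\|x\|+\|y-P_ky\|_1,
\]
which proves \eqref{eq:tail}.

Now let $(w_n)$ be unit vectors with $\|w_n\pm w_m\|\le\theta'$ for $n\ne m$. We may assume that $w_n\to w$ coordinatewise. From $\|P_k(w_n+w_m)\|\le\theta'$, we get $\|P_kw\|\le\theta'/2$, so $\liminf_m\|w_m-P_kw_m\|_1\ge1-\theta'/2$. Apply \eqref{eq:tail} with $x=P_kw_1$ and $y=w_m$, let $m\to\infty$, and then let $k\to\infty$. The result is $\theta'\ge1+\frac12(1-\theta'/2)$; that is, $\theta'\ge6/5$.
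\end{proof}

\begin{thebibliography}{99}

\bibitem{amo}
{\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em Universal mappings and analysis of functional data on geometric domains}, arXiv:2208.04782, (2022).

\bibitem{amo2}
{\sc S.~Anbouhi, W.~Mio, and O.~B. Okutan}, {\em On metrics for analysis of functional data on geometric domains}, arXiv:2309.10907, (2023).

\bibitem{ad}
{\sc S.~A. Argyros and P.~Dodos}, {\em Genericity and amalgamation of classes of Banach spaces}, Advances in Mathematics, 209 (2007), pp.~666--748.

\bibitem{bgp}
{\sc J.~B\k{a}k, J.~Garbuli\'nska-W\k{e}grzyn, and M.~Pop{\l}awski}, {\em Topological size of the set of universal and ultrahomogeneous retractions on the Urysohn space}, arXiv:2604.05813, (2026).

\bibitem{css}
{\sc G.~Cherlin, S.~Shelah, and N.~Shi}, {\em Universal graphs with forbidden subgraphs and algebraic closure}, Advances in Applied Mathematics, 22 (1999), pp.~454--491.

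\bibitem{christensen}
{\sc J.~P.~R. Christensen}, {\em Topology and Borel Structure}, North-Holland, 1974.

\bibitem{clarkson}
{\sc J.~A. Clarkson}, {\em Uniformly convex spaces}, Transactions of the American Mathematical Society, 40 (1936), pp.~396--414.

\bibitem{dickson}
{\sc L.~E. Dickson}, {\em Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors}, American Journal of Mathematics, 35 (1913), pp.~413--422.

\bibitem{doucha}
{\sc M.~Doucha}, {\em Universal and ultrahomogeneous Polish metric structures}, arXiv:1305.0501, (2013).

\bibitem{doucha2}
{\sc M.~Doucha}, {\em Universal and homogeneous structures on the Urysohn and Gurarij spaces}, arXiv:1503.05204, (2015).

\bibitem{feng}
{\sc Q.~Feng}, {\em Homogeneity for open partitions of pairs of reals}, Transactions of the American Mathematical Society, 339 (1993), pp.~659--684.

\bibitem{gaolau}
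{\sc J.~Gao and K.-S. Lau}, {\em On the geometry of spheres in normed linear spaces}, Journal of the Australian Mathematical Society, Series A, 48 (1990), pp.~101--112.

\bibitem{gaoren}
{\sc S.~Gao and X.~Ren}, {\em The amalgamation property and Urysohn structures in continuous logic}, arXiv:2302.05867, (2023).

\bibitem{kechris}
{\sc A.~S. Kechris}, {\em Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{km}
{\sc J.-L. Krivine and B.~Maurey}, {\em Espaces de Banach stables}, Israel Journal of Mathematics, 39 (1981), pp.~273--295.

\bibitem{todorcevic}
{\sc S.~Todor\v{c}evi\'c}, {\em Partition Problems in Topology}, Contemporary Mathematics, vol.~84, American Mathematical Society, 1989.

\end{thebibliography}

\end{document}
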